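\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Reduced-Dimension Multiuser Detection with One-Bit Converters and No Loss in SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the signal-to-noise ratio (SNR) needed for reduced-dimension multiuser detection (RD-MUD) when each correlator is followed by a single comparator. Hard decisions usually cost a factor $\pi/2$, or about 2 dB, and we prove that orthogonal correlators cannot avoid this cost with any thresholds. We then construct a front-end with linearly dependent correlators that asymptotically loses nothing. For $N$ users with orthogonal signatures, $K$ active users, and $M$ branches with $K\log(N/K)\ll M\le N$, its per-user probability-of-error vanishes above the SNR $2(N/M)\log(N/K)$. Below this SNR, no front-end with $M$ unquantized correlators is reliable. The transmitters are unchanged, the detector has nearly linear complexity, and the near-far ratio is unrestricted. The result extends to unknown carrier phases and to any fixed constellation. It rests on a converter, built from finite projective geometries, that digitizes sparsely occupied inputs to any fixed resolution with arbitrarily close to one comparator per input and never overstates an input.
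\end{abstract}

\section{Introduction}\label{sec:intro}

In multiuser detection (MUD) \cite{verdu}, a receiver separates the symbols of many users from the noisy sum of their waveforms. Its analog front-end has two main costs: the number of correlators, and the precision of the analog-to-digital (A/D) converter behind each one. The conventional matched-filter (MF) bank has one correlator per user, and its converters must resolve weak users in the presence of strong ones.

Xie, Eldar and Goldsmith \cite{xeg,xegj} identified both costs and addressed the first. When only $K$ of $N$ users are active, their reduced-dimension multiuser detector (RD-MUD) uses $M\ll N$ correlators. With a random partial Fourier coefficient matrix and orthogonal signatures, their guarantee requires $M$ of order at least $K^2\log N$ and an SNR above $8(N/M)\log N$. The factor $N/M$ is known as noise folding \cite{folding}. The analysis assumes that the correlator outputs are available with infinite precision.

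The cheapest converter is a single comparator, which classically costs a factor $\pi/2$ in SNR. Scarlett and Cevher \cite[Cor.~3]{sc} found this factor in support recovery from the signs of Gaussian measurements at low SNR. Recovery guarantees in one-bit compressed sensing \cite{pv,nakos} hold up to constant factors, so they do not decide whether the loss is necessary. Analog combining ahead of comparators has been studied for multi-antenna channels, mainly through capacity bounds and high-SNR rates \cite{rini,khalili,bernardo}.

The closest earlier result is due to Koch and Lapidoth \cite{kl}. They recover the 2 dB on the single-user Gaussian channel by pairing an asymmetric threshold with an asymmetric input made of rare, large pulses. They also show that under noncoherent fading every one-bit quantizer of the individual samples incurs a loss. Their remedy needs the cooperation of the transmitter. In RD-MUD the transmitters are given, and their symbols are antipodal. A threshold placed to catch one sign misses the other.

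We show that the receiver alone can remove the loss. Our contributions are as follows.
\begin{itemize}
\item We construct a one-bit front-end with the same SNR threshold as the best unquantized front-end having the same number of correlators. This holds for orthogonal or asymptotically orthogonal signatures, from $M\gg K\log(N/K)$ up to the full MF-bank. It requires no knowledge of the gains or phases beyond a lower bound on the received amplitude. Other linearly independent signatures are covered with the same eigenvalue penalty as in \cite{xeg}.
\item We prove that mutually orthogonal correlators lose at least the factor $\pi/2$, whatever their thresholds and whatever the detector. Thus sparse measurements and asymmetric thresholds do not suffice by themselves.
\item We introduce the converter that makes the difference. It shares its comparators among many inputs, so that each input is tested against many levels at a cost of about one comparator.
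\end{itemize}
We borrow the use of rare, large excursions from \cite{kl}, and we create them in the receiver by hashing, as in CountSketch \cite{ccf}. The converter starts from the classical construction of pairwise independent variables over finite fields \cite{oa}. The lower bound for unquantized front-ends is a standard information argument (compare \cite{asz,pw}), included as the benchmark.

Section \ref{sec:model} gives the model. Sections \ref{sec:fe} and \ref{sec:det} describe the front-end and the detector. Section \ref{sec:perf} states the performance guarantees, Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{System Model}\label{sec:model}

User $n$ has $d$ known real signature waveforms $s_{n1}(t),\dots,s_{nd}(t)$, where $d$ is fixed. The $dN$ waveforms are linearly independent, with Gram matrix $\G$. The receiver observes
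\begin{equation}
y(t)=\sum_{n=1}^N\sum_{l=1}^d x_{nl}\,s_{nl}(t)+w(t),
\end{equation}
where $w(t)$ is white Gaussian noise, so that $\la h,w\ra$ has variance $\sigma^2\|h\|^2$.

The active set $\mathcal I$ is uniform among the $K$-subsets of $\{1,\dots,N\}$. The vector $\xb_n=(x_{n1},\dots,x_{nd})$ is zero for $n\notin\mathcal I$. We choose the smallest admissible amplitude as the unit, so that
\[
\|\xb_n\|\ge1,\qquad n\in\mathcal I,
\]
and the SNR is $\rho\triangleq1/\sigma^2$. The active vectors are otherwise arbitrary and unknown. The model of \cite{xeg} is the case $d=1$, $x_n=r_nb_n$, with gains $r_n$ and symbols $b_n=\pm1$. The case $d=2$ covers an unknown carrier phase, and larger $d$ covers multipath.

An \emph{unquantized front-end} with $M$ branches outputs $\la h_m,y\ra$, $1\le m\le M$, for real correlating signals $h_m(t)$. A \emph{one-bit front-end} outputs only the bits $\mathbf 1\{\la h_m,y\ra>\tau_m\}$. The signals $h_m$ and thresholds $\tau_m$ are fixed in advance.

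The detector returns a set $\hat{\mathcal I}$ and estimates $\hat\xb_n$ for $n\in\hat{\mathcal I}$. Fix a range $R\ge1$ and a tolerance $\epsilon\in(0,1)$, and let $\clip(\cdot)$ truncate each entry to $[-R,R]$. An inactive user is \emph{in error} if it belongs to $\hat{\mathcal I}$. An active user is in error unless
\begin{equation}\label{eq:correct}
n\in\hat{\mathcal I}\quad\text{and}\quad\|\hat\xb_n-\clip(\xb_n)\|\le\epsilon .
\end{equation}
For $d=1$, (\ref{eq:correct}) gives the correct sign of $x_n$ at any gain. For suitable $R$ and $\epsilon$, it also identifies the point of any fixed finite received constellation. We use two performance measures:
\begin{equation}
P_u\triangleq\frac1K\,\E[\text{number of users in error}],\qquad
P_e\triangleq P(\text{some user is in error}).
\end{equation}
The second is the measure used in \cite{xeg}. Clearly $P_e\le KP_u$. Logarithms are natural, and we write
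\begin{equation}
L\triangleq\log\frac NK,\qquad \rho^*\triangleq\frac{2dN}{M}\,L .
\end{equation}

\section{One-Bit RD-MUD Front-End}\label{sec:fe}

Following \cite{xeg}, we form the correlating signals from the biorthogonal waveforms $\hat s_{nl}(t)$, obtained by applying $\G^{-1}$ to the signatures. They satisfy $\la\hat s_{nl},y\ra=x_{nl}+z_{nl}$, where the Gaussian vector $\mathbf z$ has covariance $\sigma^2\G^{-1}$. For each $l=1,\dots,d$ we use the correlating signals $\sum_n[\A]_{mn}\hat s_{nl}(t)$, one for each row $m$ of the integer matrix
\begin{equation}\label{eq:A}
\A=(\I\otimes\U)\B .
\end{equation}
All comparators have the same threshold $\tau$. The factor $\B$ concentrates the energy of each user on a few outputs, and the factor $\U$ mixes these outputs in groups. The factorization is only a description: each physical branch is one correlator and one comparator.

\subsection{A converter with shared comparators}

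Let $\U$ be an $m_1\times m_0$ matrix with nonzero entries, and let $\tau>0$. For an input $\vb\in\mathbb R^{m_0}$, comparator $i$ \emph{fires} if $[\U\vb]_i>\tau$. Let $u$ be a value that occurs in column $k$ of $\U$. We say that the level $\tau/u$ is \emph{confirmed} for input $k$ if every comparator $i$ with $U_{ik}=u$ fires. Define
\begin{equation}\label{eq:rule}
\hat v_k\triangleq\text{the confirmed level of largest magnitude in }[-R,R],
\end{equation}
with $\hat v_k=0$ if there is none.

\begin{lemma}\label{lem:conv}
For every $R\ge1$ and $\zeta\in(0,1)$ there are integers $m_0\le m_1\le(1+\zeta)m_0$, an integer matrix $\U$, and numbers $\tau>0$ and $\delta\in(0,\zeta]$ with the following properties. For every $\vb\in\mathbb R^{m_0}$ and every $k$:
\begin{enumerate}
\item[(a)] $\hat v_k$ lies between $0$ and $\clip(v_k)$;
\item[(b)] if $|v_{k'}|\le\delta$ for all $k'\ne k$, then $|\hat v_k-\clip(v_k)|\le\zeta$.
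\end{enumerate}
\end{lemma}

The matrix is given explicitly in Appendix \ref{app:conv}. Part (a) holds whatever the other inputs are. Hence, although every comparator sees the noise of all $m_0$ inputs, the noise on one input can never inflate the reading of another.

\subsection{Choice of $\B$}\label{sec:B}

The matrix $\B$ has $J$ \emph{rounds} of $Q$ rows each. We call the rows \emph{buckets}. For a small constant $\gamma>0$, set
\begin{equation}\label{eq:params}
J=\lceil\gamma L\rceil,\qquad
Q=m_0\left\lfloor\frac{M}{d\,m_1J}\right\rfloor,\qquad
\kappa=\left\lfloor\frac{N}{JQ}\right\rfloor .
\end{equation}
Let $g$ be the smallest order of a Hadamard matrix with $g\ge N/(\kappa Q)$. Choose $J$ rows of this matrix so that, in the resulting $J\times g$ matrix, distinct columns have inner product at most $J/2$ in magnitude. Appendix \ref{app:ach} verifies that these choices are possible.

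Divide the users into $\kappa Q$ \emph{bundles} of at most $g$ users each, allowing empty bundles. Give the users of each bundle distinct columns of the $J\times g$ matrix, and write $H_{1n},\dots,H_{Jn}\in\{\pm1\}$ for the column of user $n$. In each round, assign exactly $\kappa$ bundles to each bucket. The row of $\B$ for a bucket of round $j$ has entry $H_{jn}$ if the bundle of user $n$ is assigned to that bucket, and zero otherwise. The assignments are chosen at random and then fixed.

Rows of the same round have disjoint supports. When all bundles are full, rows of different rounds are orthogonal within every bundle. Unfilled places only delete columns. Therefore, for every choice of the assignments,
\begin{equation}\label{eq:BB}
\B\B^\top\preceq\kappa g\,\I .
\end{equation}
In (\ref{eq:A}), the buckets of each round are split into \emph{groups} of $m_0$, and each group feeds one converter. The total number of branches is $dJQm_1/m_0\le M$.

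\section{One-Bit RD-MUD Detector}\label{sec:det}

The detector applies the reduced-dimension decorrelating statistic of \cite{xeg} to the converter outputs. It has one parameter $\eta>0$ and three steps.
\begin{enumerate}
\item Decode every bucket by (\ref{eq:rule}).
\item For a given bundle, let $\hat\vb_j\in\mathbb R^d$ collect the $d$ decoded values of its bucket in round $j$. For each user $n$ of the bundle, compute
\begin{equation}\label{eq:stat}
\hat\xb_n=\frac1J\sum_{j=1}^JH_{jn}\hat\vb_j .
\end{equation}
\item In each bundle, select a user with the largest $\|\hat\xb_n\|$. Declare that user active if $\|\hat\xb_n\|\ge1-2\eta$. Declare all other users inactive.
\end{enumerate}
For a fixed converter, this takes $O(M+NL)$ operations.

\section{Performance of One-Bit RD-MUD}\label{sec:perf}

The following theorem is the main result.

\begin{thm}\label{thm:ach}
Fix $d\ge1$, $R\ge1$ and $\epsilon\in(0,1)$. There are constants $c,C>0$, depending only on $d,R,\epsilon$, with the following property. Suppose that $N/K\ge C$, that $CKL\le M\le dN$, and that
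\begin{equation}\label{eq:snr}
\rho\ge(1+\epsilon)\,\lambda_{\max}(\G^{-1})\,\rho^* .
\end{equation}
Then there is a one-bit front-end of the form (\ref{eq:A}), with at most $M$ branches, for which the detector of Section \ref{sec:det} achieves
\begin{equation}
P_u\le(K/N)^c,\qquad P_e\le K(K/N)^c .
\end{equation}
The same front-end works for all choices of the active vectors with $\|\xb_n\|\ge1$.
\end{thm}

The proof is in Appendix \ref{app:ach}. The SNR threshold is set by false alarms, since inactive users outnumber active ones by a factor of about $N/K$. By Lemma \ref{lem:conv}(a), a false alarm requires as much noise energy on a user's own buckets as it would without quantization. Misses need only be rare, and Lemma \ref{lem:conv}(b) suffices for that.

The next theorem gives the matching lower bound. It also shows that the dependence among the correlators is essential.

\begin{thm}\label{thm:conv}
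Let the active vectors be independent and uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$; for $d=1$ these are antipodal symbols with known, equal gains. Consider any sequence of front-ends and detectors with $N/K\to\infty$ and with $P_u\to0$ or $P_e\to0$.
\begin{enumerate}
\item[(a)] For any front-end with $M$ branches, quantized or not,
\[
\rho\ge(1-o(1))\,\frac{\rho^*}{\lambda_{\max}(\G)} .
\]
\item[(b)] For a one-bit front-end whose correlating signals, scaled to unit norm, have Gram matrix at least $\lambda\I$ with $\lambda>0$,
\[
\rho\ge(1-o(1))\,\frac{\pi\lambda}{2}\cdot\frac{\rho^*}{\lambda_{\max}(\G)} .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:low}. Part (b) applies with $\lambda=1$ to orthogonal correlators, whether dense or sparse. When $\G=\I$ and $M=o(N)$, it applies with $\lambda\to1$ to independent Gaussian coefficients. Combining the two theorems gives the following corollary.

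\begin{corollary}\label{cor}
Suppose that all eigenvalues of $\G$ tend to one, $N/K\to\infty$, $M/(KL)\to\infty$ and $M\le dN$. Then
\[
\rho^*=\frac{2dN}{M}\log\frac NK
\]
is the sharp SNR threshold for $P_u\to0$, both over all unquantized front-ends and over all one-bit front-ends with $M$ branches. That is, $P_u\to0$ is achievable in both classes if $\liminf\rho/\rho^*>1$, and in neither if $\limsup\rho/\rho^*<1$. One-bit front-ends with orthogonal correlators need $\rho\ge(\pi/2-o(1))\rho^*$. If $\log K=o(\log N)$, the same statements hold for $P_e\to0$.
\end{corollary}

Equivalently, in this range about $2dNL/\rho$ correlators are necessary and sufficient at SNR $\rho$, and higher A/D precision does not reduce that number. At $M=dN$ the benchmark is the unquantized MF-bank, whose output is a sufficient statistic. Thus $dN$ comparators attain the threshold $2\log(N/K)$ of a receiver that has the entire waveform.

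\section{Numerical Examples}\label{sec:ex}

For antipodal symbols, much smaller converters suffice than those of Lemma \ref{lem:conv}. Take $d=R=1$ and
\[
\U=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}.
\]
The first two entries of $\U\vb$ sum to $2v_1$, and the last two sum to $-2v_1$. So if the first two comparators fire then $v_1>\tau$, and if the last two fire then $v_1<-\tau$. The other columns behave in the same way, and four comparators perform six one-sided tests.

More generally, let $\U$ be a normalized Hadamard matrix of order $m_1$ with its constant column removed. Take $\tau=1-\zeta$ and $\delta<\zeta/m_0$. Then Lemma \ref{lem:conv}(a) holds, and part (b) holds for inputs with $|v_k|\ge1-\delta$. When $d=R=1$, the proof of Theorem \ref{thm:ach} uses part (b) only for such inputs. It uses the bound on $m_1/m_0$ only in (\ref{eq:s2}). The theorem therefore holds for these converters with the right side of (\ref{eq:snr}) multiplied by $m_1/m_0$. The resulting losses for $\G=\I$ are below. They are asymptotic values from the theorems, not simulation results.

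\begin{center}
\begin{tabular}{lcc}
\hline
One-bit front-end & SNR factor & Loss\\
\hline
Any orthogonal correlators & at least $\pi/2$ & at least 1.96 dB\\
$4\times3$ converter & at most $4/3$ & at most 1.25 dB\\
$8\times7$ converter & at most $8/7$ & at most 0.58 dB\\
$64\times63$ converter & at most $64/63$ & at most 0.07 dB\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conc}

When $M\gg K\log(N/K)$ and the signatures are nearly orthogonal, an RD-MUD receiver can replace every A/D converter by one comparator without changing its SNR threshold. The familiar 2 dB loss is forced for orthogonal correlators, and a vanishing fraction of redundant correlators removes it.

The result has limits. The constant $C$ is very large, and we make no claim about systems of moderate size. Sharpness is proved for $P_u$ at all sparsity levels in Corollary \ref{cor}, but for $P_e$ only when $K=N^{o(1)}$. We have not determined the exact one-bit threshold for $P_e$ when $K$ is a fixed power of $N$. The thresholds for $M$ comparable to $K\log(N/K)$ and for strongly correlated signatures are also left open.

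\appendices

\section{Proof of Lemma \ref{lem:conv}}\label{app:conv}

\emph{The factors.} Let $q$ be a prime power and $\nu\ge2$. Let $\mathcal P$ be the set of one-dimensional subspaces of $\mathbb F_q^\nu$. Define a matrix $\W_q$ with columns indexed by $k\in\mathcal P$ and rows indexed by $i\in\mathcal P\cup\{\{0\}\}$:
\[
[\W_q]_{ik}=\begin{cases}q-1,&\text{if $i$ is orthogonal to $k$},\\-1,&\text{otherwise}.\end{cases}
\]
Orthogonality refers to the standard bilinear form. The matrix has one more row than it has columns, and both values occur in every column.

Choose the row $i$ as the span of a uniformly random vector of $\mathbb F_q^\nu$. Every row has positive probability. Vectors spanning distinct $k,k'\in\mathcal P$ are linearly independent, so their products with the random vector are independent and uniform on $\mathbb F_q$. Hence the entries $[\W_q]_{ik}$, $k\in\mathcal P$, are pairwise independent. Each has mean $(q-1)\frac1q-\frac{q-1}q=0$.

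\emph{The matrix.} For an integer $t$ to be chosen, let
\[
\U=\W_2\otimes\W_3^{\otimes t}\otimes\W_4^{\otimes t}.
\]
The values in each column are exactly the numbers $\pm2^a3^b$ with $0\le a,b\le t$. Choose a row $i$ of $\U$ by choosing the rows of the $2t+1$ factors independently, as above.

Fix distinct columns $k,k'$ of $\U$, and condition on the $2t+1$ factor entries whose product is $U_{ik}$. The rows of the factors remain independent. In some factor the columns $k$ and $k'$ differ, and there the entry belonging to $k'$ has conditional mean zero by pairwise independence. Thus $U_{ik'}$ has conditional mean zero, and so $\E[U_{ik'}\mid U_{ik}]=0$. It follows that, for every $\vb$ and every value $u$ in column $k$,
\begin{equation}\label{eq:key}
\E\big[\,[\U\vb]_i\;\big|\;U_{ik}=u\,\big]=u\,v_k .
\end{equation}

\emph{Part (a).} If the level $\tau/u$ is confirmed, then every term averaged in (\ref{eq:key}) exceeds $\tau$. Hence $uv_k>\tau$, so $\tau/u$ lies between $0$ and $v_k$. In particular, all confirmed levels have the same sign and (\ref{eq:rule}) is unambiguous. Since $|\hat v_k|\le R$, part (a) follows.

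\emph{The parameters.} Because $\log3/\log2$ is irrational, the ratio of consecutive integers of the form $2^a3^b$ tends to one. Choose $\tau$ so large that every open interval with left end at least $\tau/R$ and endpoint ratio at least $1+\zeta/(4R)$ contains such an integer. Choose $t$ with $2^t\ge4\tau/\zeta$.

Consider any interval $(s,s+\zeta/2)\subset(0,R)$. By the choice of $\tau$, some $u=2^a3^b$ satisfies $s+\zeta/4<\tau/u<s+\zeta/2$. This $u$ is less than $4\tau/\zeta$, so $a,b\le t$. Thus every such interval contains a level, and so does its reflection about zero.

Next choose $\nu$ so large that $m_1/m_0\le(1+1/(2^\nu-1))^{2t+1}\le1+\zeta$. Finally, put $\delta=\zeta/(2\cdot6^tm_0)$.

\emph{Part (b).} Let $V=\min\{|v_k|,R\}$. If $V\le\zeta$, the claim follows from part (a). Otherwise there is a value $u$ with the sign of $v_k$ such that $V-\zeta<\tau/|u|<V-\zeta/2$. Every row with $U_{ik}=u$ satisfies
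\[
[\U\vb]_i\ge|u||v_k|-6^tm_0\delta>\tau+|u|\zeta/2-\zeta/2\ge\tau .
\]
So the level $\tau/u$ is confirmed and $|\hat v_k|>V-\zeta$. Together with part (a), this proves part (b). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

\emph{1) Constants.} Put
\[
\eta=\frac\epsilon{50},\qquad\zeta=\frac{\eta}{2\sqrt d},\qquad\xi=\frac{\eta}{4R\sqrt d}.
\]
Take $\U,\tau,\delta,m_0,m_1$ from Lemma \ref{lem:conv}. Choose $\gamma\in(0,1]$ with
\begin{equation}\label{eq:gamma}
\gamma d\log(1/\eta)\le\epsilon/8,\qquad\gamma dm_0\le\xi\delta^2/4 .
\end{equation}
The constant $C$ is chosen last. For large $C$ we have $\gamma L\le J\le2\gamma L$, and both $J$ and $M/(KJ)$ are as large as we wish.

Since $JQ\le M/d\le N$, we have $\kappa\ge1$ and $J\le N/(\kappa Q)\le2J$. A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ \cite{paley}. By the prime number theorem for arithmetic progressions, the ratio of consecutive such orders tends to one. Hence, for large $C$,
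\begin{equation}\label{eq:round}
J\le g\le4J,\qquad\frac{\kappa gQ}{N}\le1+\eta,\qquad\frac{M}{dJQ}\le(1+\eta)\frac{m_1}{m_0}.
\end{equation}

The entrywise product of two distinct Hadamard columns is a balanced sign vector. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, its sum over $J$ random rows exceeds $J/2$ in magnitude with probability at most $2e^{-J/8}$. Since $g^2e^{-J/8}<1$ for large $J$, the rows required in Section \ref{sec:B} exist.

\emph{2) Noise.} By (\ref{eq:BB}), the vector of all $dJQ$ bucket noises is centered Gaussian with covariance at most $s^2\I$, where $s^2=\sigma^2\lambda_{\max}(\G^{-1})\kappa g$. From (\ref{eq:snr}), (\ref{eq:round}) and $m_1/m_0\le1+\eta$,
\begin{equation}\label{eq:s2}
s^2\le\frac{\kappa gM}{2(1+\epsilon)dNL}
\le\frac{m_1}{m_0}\cdot\frac{(1+\eta)^2J}{2(1+\epsilon)L}
\le\frac{J}{2(1+\epsilon/2)L}.
\end{equation}
If $\wb$ consists of any $k$ of these noises and $0<u<1$, then $\E\exp\{(1-u)\|\wb\|^2/(2s^2)\}\le u^{-k/2}$. Therefore
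\begin{equation}\label{eq:chi}
P(\|\wb\|^2\ge aJ)\le u^{-k/2}\exp\{-(1-u)\,a\,(1+\epsilon/2)L\}.
\end{equation}
This holds for every choice of the assignments.

\emph{3) Bad rounds.} Draw the assignments uniformly and independently in the $J$ rounds. Fix $\mathcal I$ and a bundle. Call a round \emph{crowded} if some other bundle containing an active user is assigned to the same group of buckets. Call it \emph{noisy} if one of the $dm_0$ noises of that group exceeds $\delta$ in magnitude.

A given other bundle falls in the same group with probability $(\kappa m_0-1)/(\kappa Q-1)\le m_0/Q$. So the rounds are crowded independently, each with probability at most $p_0=Km_0/Q$. By (\ref{eq:params}), $p_0$ is as small as we wish for large $C$. Taking $2p_0^\xi\le e^{-2/\gamma}$ gives
\begin{equation}\label{eq:crowd}
P(\text{more than }\xi J\text{ rounds are crowded})\le2^Jp_0^{\xi J}\le e^{-2L}.
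\end{equation}

If more than $\xi J$ rounds are noisy, the $dm_0J$ noises in the groups of the bundle have energy at least $\xi\delta^2J$. By (\ref{eq:chi}) with $u=1/2$, and by (\ref{eq:gamma}),
\begin{equation}\label{eq:noisy}
P(\text{more than }\xi J\text{ rounds are noisy})\le2^{dm_0J/2}e^{-\xi\delta^2L/2}\le e^{-\xi\delta^2L/4}.
\end{equation}
In the next two steps, $\vb_j,\wb_j\in\mathbb R^d$ denote the value and the noise of the bundle's bucket in round $j$.

\emph{4) A bundle with exactly one active user $n$.} Consider a round that is neither crowded nor noisy. Then $\vb_j=H_{jn}\xb_n+\wb_j$, and all other inputs of the converters concerned are at most $\delta$ in magnitude. Clipping is odd and 1-Lipschitz, so Lemma \ref{lem:conv}(b) gives
\[
\|\hat\vb_j-H_{jn}\clip(\xb_n)\|\le(\zeta+\delta)\sqrt d\le\eta .
\]
In any other round, this distance is at most $2R\sqrt d$. Outside the events in (\ref{eq:crowd}) and (\ref{eq:noisy}), its average over the rounds is therefore at most $\eta+4\xi R\sqrt d=2\eta$. By (\ref{eq:stat}) and the bound $J/2$ on column inner products,
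\[
\|\hat\xb_n-\clip(\xb_n)\|\le2\eta,\qquad
\|\hat\xb_{n'}\|\le\tfrac12\|\clip(\xb_n)\|+2\eta
\]
for every other user $n'$ of the bundle. We have $\|\clip(\xb_n)\|\ge1$, because $\|\xb_n\|\ge1$ and $R\ge1$. Since $4\eta<1/2$, user $n$ is selected. It passes the threshold and satisfies (\ref{eq:correct}). No user of the bundle is in error.

\emph{5) A bundle with no active user.} In a round that is not crowded, $\vb_j=\wb_j$. Lemma \ref{lem:conv}(a) then gives $\|\hat\vb_j\|\le\|\wb_j\|$, \emph{whether or not the round is noisy}. In a crowded round, $\|\hat\vb_j\|\le R\sqrt d$. So outside the event in (\ref{eq:crowd}), every user of the bundle satisfies
\[
\|\hat\xb_n\|\le\frac1J\sum_j\|\wb_j\|+\xi R\sqrt d\le\Big(\frac1J\sum_j\|\wb_j\|^2\Big)^{1/2}+\eta .
\]
A false alarm then requires $\sum_j\|\wb_j\|^2\ge(1-3\eta)^2J$. Apply (\ref{eq:chi}) with $u=\eta$ and $k=dJ$, and note that
\[
(1-\eta)(1-3\eta)^2(1+\epsilon/2)\ge(1-7\eta)(1+\epsilon/2)\ge1+\epsilon/4 .
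\]
By (\ref{eq:gamma}), the probability of this noise event is at most
\begin{equation}\label{eq:fa}
\eta^{-dJ/2}e^{-(1+\epsilon/4)L}\le e^{-(1+\epsilon/8)L}.
\end{equation}

\emph{6) Counting errors.} An active user shares its bundle with another active user with probability at most $gK/N\le8Le^{-L}$. At most one user per bundle is declared active. Hence a bundle with $k\ge1$ active users causes at most $k+1\le2k$ errors, and a bundle with none causes at most one. There are at most $N=Ke^L$ nonempty bundles. Averaged over the assignments, $P_u$ is therefore at most
\[
16Le^{-L}+2\big(e^{-2L}+e^{-\xi\delta^2L/4}\big)+e^{L}\big(e^{-2L}+e^{-(1+\epsilon/8)L}\big).
\]
For large $C$, this is at most $e^{-cL}$ with $c=\frac12\min\{\xi\delta^2/4,\epsilon/8\}$.

All the bad events counted here depend only on $\mathcal I$, the assignments and the noise. They do not depend on the values of the active vectors. So one fixed choice of the assignments attains the bound for all such values. The bound on $P_e$ follows from $P_e\le KP_u$. \hfill$\blacksquare$

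\section{Proof of Theorem \ref{thm:conv}}\label{app:low}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $D(\cdot\|\cdot)$ denote relative entropy, with a number in $(0,1)$ standing for the corresponding Bernoulli law. We first show that no threshold helps a single comparator against an antipodal shift.

\begin{lemma}\label{lem:scalar}
For all real $\theta$ and $a$,
\[
D\big(\Phi(\theta+a)\|\Phi(\theta)\big)+D\big(\Phi(\theta-a)\|\Phi(\theta)\big)\le\frac2\pi a^2 .
\]
\end{lemma}

\begin{proof}
By symmetry, assume $\theta,a\ge0$. Call the two terms $D_+$ and $D_-$. Differentiation shows that
\[
D_\pm=\int_\theta^{\theta\pm a}\!\!\int_\theta^v\frac{\phi(v)\phi(w)}{\Phi(w)\Phi(-w)}\,dw\,dv .
\]
P\'olya's inequality \cite{polya} states that $(2\Phi(w)-1)^2\le1-e^{-2w^2/\pi}$, that is, $4\Phi(w)\Phi(-w)\ge e^{-2w^2/\pi}$. Put $\alpha=1-2/\pi$ and $\beta=2/\pi-1/2$. The integrand is then at most $\frac2\pi e^{\beta w^2-v^2/2}$.

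In $D_+$ we have $v\ge w\ge\theta$, so the exponent is at most $-\alpha\theta^2$. In $D_-$ we have $w^2\le\theta^2+v^2$, so the exponent is at most $\beta\theta^2$. Also $D_-\le a^2/2$ by data processing. Hence
\[
D_++D_-\le\frac{a^2}{\pi}\Big(e^{-\alpha\theta^2}+\min\big\{e^{\beta\theta^2},\pi/2\big\}\Big).
\]
The convex function $z\mapsto e^{-\alpha z}+e^{\beta z}$ equals $2$ at $z=0$ and is below $1.85$ at $z=3$. So the parenthesis is at most $2$ for $\theta^2\le3$. For $\theta^2\ge3$ it is at most $e^{-3\alpha}+\pi/2<1.91$.
\end{proof}

\emph{Reduction to one user.} Choose an active user $n$ uniformly at random, and let $\xb'$ be the transmitted array with $\xb_n$ replaced by zero. Given $\xb'$, the index $n$ is uniform on $N'=N-K+1$ users, and $\xb_n$ is uniform on the $2d$ signed coordinate vectors. Let $P_1$ be the joint law of $\xb'$, $n$, $\xb_n$ and the front-end output. Let $P_0$ be the same law, except that the output is generated from $\xb'$ alone.

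Consider the event $\mathcal E=\{n\in\hat{\mathcal I},\ |\hat{\mathcal I}|\le2K\}$. Under $P_1$, its complement has probability at most $\min\{2P_u,P_e\}$, which tends to zero. Under $P_0$, the index $n$ is independent of $\hat{\mathcal I}$ given $\xb'$, so $P_0(\mathcal E)\le2K/N'$. By data processing,
\begin{equation}\label{eq:fano}
D(P_1\|P_0)\ge P_1(\mathcal E)\log\frac{N'}{2K}-\log2=(1-o(1))L .
\end{equation}
Let $l$ be the nonzero coordinate of $\xb_n$. For any unit-norm signal $h$, the squares of its inner products with all $dN$ signatures sum to at most $\lambda_{\max}(\G)$. So for unit-norm correlating signals,
\begin{equation}\label{eq:energy}
\E\sum_m\la h_m,s_{nl}\ra^2\le\frac{M\lambda_{\max}(\G)}{dN'} .
\end{equation}

\emph{Part (a).} Quantization cannot increase relative entropy. Without quantization, we may replace the $h_m$ by an orthonormal basis of their span. Then $D(P_1\|P_0)$ is $\rho/2$ times the left side of (\ref{eq:energy}). Comparing with (\ref{eq:fano}) and using $N'/N\to1$ proves the claim.

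\emph{Part (b).} The correlator noise has covariance at least $\lambda\sigma^2\I$. Write it as white Gaussian noise of variance $\lambda\sigma^2$ plus an independent Gaussian remainder. Revealing the remainder can only increase the relative entropy.

Given the remainder, $\xb'$, $n$ and $\xb_n$, the $M$ bits are independent under both laws. Bit $m$ has mean $\Phi(\theta_m)$ under $P_0$ and mean $\Phi(\theta_m\pm a_m)$ under $P_1$. Here $\theta_m$ depends only on $\xb'$ and the remainder, $a_m=\la h_m,s_{nl}\ra/(\sigma\sqrt\lambda)$, and the sign is that of $x_{nl}$. Averaging over this sign, Lemma \ref{lem:scalar} and (\ref{eq:energy}) give
\[
D(P_1\|P_0)\le\frac1\pi\,\E\sum_ma_m^2\le\frac{\rho M\lambda_{\max}(\G)}{\pi\lambda\,dN'} .
\]
Comparing with (\ref{eq:fano}) completes the proof. \hfill$\blacksquare$

\end{document}
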